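# On-Policy Trajectory Bellman Residual Minimization: Half of the Curse of Horizon Is Unavoidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory Bellman Residual Minimization (TBRM) learns from outcome rewards at a cost governed by state-action coverage, provided that its data come from one Markov policy. In practice it trains on rollouts from its own checkpoints, and a mixture of checkpoints need not be Markov. We determine the cost of this difference. In deterministic MDPs with horizon $H$, a realizable class $\Theta$ and coverability $C$, the minimax sample complexity of learners that roll out only their own policies is

$$\frac{\log|\Theta|}{\varepsilon}\Big(\frac{C}{\varepsilon}\Big)^{\lceil H/2\rceil},$$

up to logarithmic factors and an absolute constant multiplying $C$. TBRM with a suitable replay buffer attains this rate. The lower bound allows arbitrary adaptivity, known dynamics and noiseless rewards. The sample complexity becomes polynomial if the learner sees process rewards or may change policy once during a rollout.

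## 1 Introduction

An outcome reward scores a whole trajectory. One might therefore expect learning to require coverage of whole trajectories, which can be exponentially more demanding than coverage of states and actions. Jia et al. (2025) showed that the Markov property removes this requirement. Yuan et al. (2025) sharpened their change-of-trajectory-measure lemma and used it to analyze TBRM, which fits a model's logits by squaring one Bellman residual per rollout.

The theorem of Yuan et al. concerns data from a single Markov policy. Their Algorithm 1 instead samples from the current model as it changes, and they also allow the data to be kept in a replay buffer. In such a buffer the checkpoint acts as a hidden variable that persists through each episode, so the lemma does not apply.

A particular training run may of course explore badly. Our question concerns the best possible run:

> *Can a model obtain the benefit of state-action coverage from its own rollouts, if it chooses its checkpoints optimally?*

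With process rewards the answer is yes. With outcome rewards we show that it is no, and we find the exact exponent.

### 1.1 Our Results

1. **Change of measure for replay buffers.** Every finite policy class has a mixture that satisfies a change-of-trajectory-measure inequality, with exponent $\lceil H/2\rceil$ on the coverability (Lemma 1). This gives an on-policy guarantee for TBRM under state-action coverability alone (Theorem 2).
2. **A matching lower bound.** No on-policy learner improves the exponent (Theorem 3). The familiar rate $C/\varepsilon^2$ holds at $H=2$, but at $H=3$ the rate is already $C^2/\varepsilon^3$. With two actions and coverability $2$, constant accuracy needs $\Omega(2^{H/2})$ rollouts.
3. **Hardness in small instances.** A lower bound of $\Omega(2^{\sqrt H})$ holds with states of $O(\sqrt H\log H)$ bits and inverse-polynomial regularization (Theorem 4).

## 2 Preliminaries

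### 2.1 KL-Regularized Reinforcement Learning and TBRM

We consider finite layered MDPs with horizon $H\ge2$, a random prompt $s_1\sim\rho$ and deterministic transitions. Unreachable states are discarded. Throughout,

$$m=\lceil H/2\rceil .$$

A function of the trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ is *additive* if it has the form $f(\tau)=\sum_h f(s_h,a_h)$. Given $\beta>0$ and a Markov reference policy of full support, the objective is

$$J(\pi)=\mathbb E_\pi\Big[r(\tau)-\beta\log\frac{\pi(\tau)}{\pi_{\rm ref}(\tau)}\Big],$$

where $\pi(\tau)$ is the probability of $\tau$ given its prompt.

The model is a finite class of logits $\{Q_\theta\}_{\theta\in\Theta}$. Put $V_\theta(s)=\log\sum_a e^{Q_\theta(s,a)}$ and $\pi_\theta=e^{Q_\theta-V_\theta}$, with $V_\theta=0$ after the last step. Each $\theta$ has an implied reward

$$r_\theta(s,a)=\beta\big[Q_\theta(s,a)-V_\theta(s')-\log\pi_{\rm ref}(a\mid s)\big],$$

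where $s'$ is the next state. By backward induction, every reward arises from exactly one $Q$. Summing along a trajectory gives

$$r_\theta(\tau)=\beta V_\theta(s_1)+\beta\log\frac{\pi_\theta(\tau)}{\pi_{\rm ref}(\tau)}.\tag{1}$$

We write $\mathbb P_\theta$, $\mathbb E_\theta$ and $d^\theta$ for the law, expectation and occupancy measures of $\pi_\theta$. By (1), $\pi_\theta$ is optimal for the reward $r_\theta$, and any policy $\pi$ falls short of it by $\beta\,\mathrm{KL}(\mathbb P_\pi\|\mathbb P_\theta)$.

**Assumption (realizability and normalization).** The true reward is $r=r_{\theta^\star}$ for some $\theta^\star\in\Theta$. Every $\theta$ satisfies $r_\theta(s,a)\ge0$ and $r_\theta(\tau)\le1$.

An episode reveals $\tau$ and an outcome $Y\in[0,1]$ with $\mathbb E[Y\mid\tau]=r(\tau)$. By (1), TBRM is the estimator

$$\hat\theta\in\arg\min_{\theta\in\Theta}\sum_{(\tau,Y)\in\mathcal D}\big(r_\theta(\tau)-Y\big)^2 .$$

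### 2.2 On-Policy Learners and Coverability

An *on-policy learner* knows everything about the instance except $\theta^\star$. In each of $N$ episodes it sees a fresh prompt, chooses any $\theta\in\Theta$, rolls out $\pi_\theta$ and observes $(\tau,Y)$. It may process its data in any way, and it may output any policy $\hat\pi$, inside or outside the class. Its *risk* is

$$\max_{\theta^\star}\ \mathbb E\big[J(\pi_{\theta^\star})-J(\hat\pi)\big].$$

A *replay buffer* is a distribution $\lambda$ on $\Theta$. Each of its trajectories is generated by drawing $\theta\sim\lambda$ and rolling out $\pi_\theta$. We write $\mathbb E_\lambda=\sum_\theta\lambda_\theta\mathbb E_\theta$ and $d^\lambda=\sum_\theta\lambda_\theta d^\theta$.

The *coverability* of the class (Xie et al., 2023) is

$$C_{\rm cov}=\max_h\sum_{s\in\mathcal S_h,\,a}\ \max_\theta d^\theta(s,a).$$

It is the best state-action concentrability that any data distribution can achieve for the class.

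## 3 The Price of On-Policy Data

### 3.1 Upper Bound

**Motivation.** Let $\mu$ and $\pi$ be Markov policies and let $F$ be additive. The lemma of Yuan et al. (2025) states that

$$(\mathbb E_\pi F)^2\le\Big(1+\sum_h\chi^2(d_h^\pi\|d_h^\mu)\Big)\,\mathbb E_\mu F^2 .\tag{2}$$

Its proof centers $F$ using the value function of $\mu$. The components of a mixture have different value functions, and (2) can fail. For example, take one state per layer and mix the policies "always 0" and "always 1". Every state-action pair is covered, yet $F=a_1-a_2$ vanishes on all the data.

This example is repaired by adding one policy to the buffer. The next lemma shows what the best buffer guarantees in general.

**Lemma 1 (Change of trajectory measure for replay buffers).** *Let $C_{\rm cov}\le C$ and $\delta\in(0,1]$. There is a buffer $\lambda$ such that, for every $\theta$ and every additive $F$ with $|F(\tau)|\le1$,*

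$$|\mathbb E_\theta F|\le3\delta+\sqrt{\kappa\,\mathbb E_\lambda F^2},\qquad \kappa=2C\Big(\frac C\delta\Big)^{m-1}\log\frac{eC}{\delta}.$$

The proof, in Appendix B, cuts each trajectory at its middle state. Given that state and the checkpoint, the two halves are independent. A trace inequality then shows that their coverage costs add, whereas importance weighting would multiply them.

**Theorem 2.** *Let $C_{\rm cov}\le C$ and $\varepsilon\in(0,1]$. There is a buffer, not depending on $\theta^\star$, from which TBRM attains risk at most $\varepsilon$ whenever*

$$N\ \ge\ \frac{8\log|\Theta|}{\varepsilon}\Big(\frac{12C}{\varepsilon}\Big)^{m}\log\frac{12eC}{\varepsilon}.$$

The proof is in Appendix C.

### 3.2 Lower Bounds

**Theorem 3.** *Let $H\ge2$, $C\ge2$ and $0<\varepsilon\le2^{-8}$, and let $D\ge1$ be an integer. For every sufficiently small $\beta$, there is an instance with $C_{\rm cov}\le C$ and $\log|\Theta|\le2Dm\log(C/\varepsilon)$ on which every on-policy learner has risk greater than $\varepsilon$ if*

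$$N\ \le\ \frac{D}{2^{14}\varepsilon}\Big(\frac{C}{512\,\varepsilon}\Big)^{m}.$$

*There is also an instance with two actions, $C_{\rm cov}\le2$ and $\log|\Theta|=O(H)$ on which the risk is at least $1/64$ if $N\le2^{m-7}$. In both instances $Y=r(\tau)$, and $\pi_{\rm ref}$ belongs to the class.*

Theorems 2 and 3 match up to logarithmic factors and a constant rescaling of $C$. In the range they share, the minimax risk after $N$ episodes is therefore

$$C^{\frac m{m+1}}\Big(\frac{\log|\Theta|}{N}\Big)^{\frac1{m+1}},$$

up to an absolute constant and a logarithmic factor.

**Idea of the construction.** Each candidate reward has a key $K$ on a circle with $M$ points. A policy spells its own key $B$ digit by digit, and then spells it backwards. The first spelling incurs a charge $X$, which vanishes only if $B=K$. The second incurs $(-X)\bmod M$. Individual charges vary with $K$, but the total is exactly $M$ for every $K\ne B$. All policies have the same uniform state distribution, so coverability stays small.

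This construction uses very large states, and $\beta$ is exponentially small in $H$. Some smallness of $\beta$ is necessary, because (1) implies $\pi_\theta(\tau)\le e^{1/\beta}\pi_{\rm ref}(\tau)$. A second construction shows that superpolynomial hardness needs neither extreme.

**Theorem 4.** *Let $n$ be an odd prime, $H=n^2-n+2$ and $0<\beta\le1/(400H^2)$. There is an instance with two actions, $C_{\rm cov}\le9$, $\log|\Theta|\le\sqrt H$ and $\log|\mathcal S|=O(\sqrt H\log H)$ on which every on-policy learner has risk at least $1/64$ if $N\le2^{\sqrt H-7}$. Again $Y=r(\tau)$, and $\pi_{\rm ref}$ belongs to the class.*

Both theorems are proved in Appendix D.

## 4 Related Works

**Outcome rewards under coverage.** Jia et al. (2025), Yuan et al. (2025) and Ren and Xie (2026) obtain polynomial offline guarantees for additive outcomes with a Markov behavior policy. The independence of past and future given a state, which we use at the middle layer, is central to the argument of Jia et al.

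The closest work is Chen et al. (2025). Their general online algorithm needs $\widetilde O(C_{\rm cov}H^3/\varepsilon^2)$ episodes, and it switches to a reference policy during each rollout. Their on-policy Bellman residual algorithm instead depends on the average of the coverability computed separately for each prompt. The coverability guarantee for XPO (Xie et al., 2024) likewise uses a larger, trajectory-level coefficient. Our lower bound shows that on-policy learners have no polynomial guarantee in $C_{\rm cov}$. We know of no earlier on-policy upper bound for outcome rewards in terms of $C_{\rm cov}$ alone.

**Exponential lower bounds.** Earlier bounds rely on other sources of difficulty:

- generalized linear rewards in high dimension (Chen et al., 2025);
- nonadditive outcomes (Ren and Xie, 2026);
- poor coverage by the base model (Mousavi-Hosseini and Erdogdu, 2026);
- the absence of a value class (Krishnamurthy et al., 2025);
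- a fixed history-dependent logger under partial observability (Jajoo, 2026).

Our instances are fully observed, additive and realizable, have small coverability, and let the learner adapt.

**Techniques.** Choosing a sampling distribution by minimax duality goes back to Kiefer and Wolfowitz (1960). Amortila et al. (2024) develop such designs for coverability. Computing on registers while keeping them uniformly random is familiar from randomized branching programs (Kilian, 1988) and is related to catalytic computation (Buhrman et al., 2014). Theorem 4 uses the identity behind the decoding of matching vector codes (Yekhanin, 2008; Dvir et al., 2011): along a line over a prime field, a linear form is either constant or equidistributed.

## 5 Comparison with Related Protocols

The lower bounds need both outcome feedback and the restriction to on-policy rollouts. The next proposition follows the ideas of Amortila et al. (2024), Yuan et al. (2025) and Chen et al. (2025), respectively. We prove it in Appendix C so that all the comparisons hold in one model.

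**Proposition 5.** *If $C_{\rm cov}\le C$, there is a buffer $\lambda$ for which protocols (a)–(c) below attain risk $\varepsilon$ with the stated number of episodes, multiplied by $O(\log|\Theta|)$. In (b) and (c) the estimator is TBRM.*

| | Rollouts | Feedback | Episodes |
|---|---|---|---|
| (a) | On-policy, from $\lambda$ | Every $r(s_h,a_h)$ | $HC/\varepsilon^2$ |
| (b) | The Markov policy with occupancy $d^\lambda$ | Outcome | $HC/\varepsilon^2$ |
| (c) | From $\lambda$, switching to $\pi_{\rm ref}$ at a random step | Outcome | $H^2C/\varepsilon^2$ |
| Theorems 2–3 | Best on-policy learner | Outcome | about $(C/\varepsilon)^{m}/\varepsilon$ |

The data in (b) have exactly the same state-action marginals as an on-policy buffer. Even so, they can be exponentially more informative than every on-policy buffer.

## 6 Conclusion

When a model learns from the outcomes of its own rollouts, state-action coverability leaves a curse of horizon with exponent exactly $\lceil H/2\rceil$. No change of loss, optimism rule or replay weighting removes it, but one change of policy within a rollout does.

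These are worst-case statistical results for finite classes. Our buffer is computed from the dynamics and the prompt distribution, and we do not claim that the computation is efficient. The lower bounds do not cover sampling rules that leave the class, such as a change of temperature. Finally, the phenomenon requires different histories to share a state. This is also the only case in which state-action coverage improves on trajectory coverage.

# Appendix

## A Technical Tools

For any estimate $\hat\theta$, let $\hat F=r_{\hat\theta}-r$. This function is additive and bounded by $1$ in absolute value. Since $\pi_{\hat\theta}$ is optimal for $r_{\hat\theta}$,

$$J(\pi_{\theta^\star})-J(\pi_{\hat\theta})\le\mathbb E_{\hat\theta}\hat F-\mathbb E_{\theta^\star}\hat F .\tag{3}$$

The first lemma is the standard bound for least squares.

**Lemma 6.** *With $N$ independent episodes from any trajectory law $\mu$, TBRM satisfies $\mathbb E[\mathbb E_\mu\hat F^2]\le3\log|\Theta|/N$.*

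*Proof.* For $F_\theta=r_\theta-r$, the excess loss on one episode is $X_\theta=F_\theta^2-2F_\theta(Y-r)$. Hoeffding's lemma gives

$$\mathbb E[e^{-X_\theta}\mid\tau]\le e^{-F_\theta^2/2}\le1-F_\theta^2/3.$$

Hence $\mathbb E\sum_\theta\exp\big(\tfrac N3\mathbb E_\mu F_\theta^2-\sum_{\mathcal D}X_\theta\big)\le|\Theta|$. Keep only the term $\hat\theta$, whose total excess loss is nonpositive, and apply Jensen's inequality. ∎

For a finite measure $\sigma$, write $\sigma F$ for the integral of $F$ and $|\sigma|$ for the total mass. Given finitely many nonzero measures $\sigma_z$ on a finite set of pairs $(u,v)$, define the *leverage* of $z$ by

$$\ell_z=\sup_{F(u,v)=f(u)+g(v)}\ \frac{(\sigma_zF)^2}{|\sigma_z|\sum_{z'}\sigma_{z'}F^2},\qquad 0/0=0 .$$

Deleting other measures from the family can only increase $\ell_z$.

**Lemma 7 (Subadditivity of leverage).** *If $\sigma_z=|\sigma_z|\,\alpha_z\otimes\alpha'_z$ for probability distributions $\alpha_z$ and $\alpha'_z$, then*

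$$\sum_z\ell_z\le\sum_u\max_z\alpha_z(u)+\sum_v\max_z\alpha'_z(v).$$

*Proof.* Work in $L^2$ of the measure $(z,u,v)\mapsto\sigma_z(u,v)$. Let $P$ be the orthogonal projection onto functions of $z$. Its range has the orthonormal basis $e_z=\mathbf 1_z/\sqrt{|\sigma_z|}$. For a subspace $\mathcal W$ with orthogonal projection $\Pi_{\mathcal W}$, put

$$t(\mathcal W)=\operatorname{tr}(P\Pi_{\mathcal W})=\sum_z\|\Pi_{\mathcal W}e_z\|^2 .$$

Let $\mathcal U$ and $\mathcal V$ be the spaces of functions of $u$ and of $v$. Then $\sum_z\ell_z=t(\mathcal U+\mathcal V)$. Also,

$$t(\mathcal U)=\sum_u\frac{\sum_z|\sigma_z|\alpha_z(u)^2}{\sum_z|\sigma_z|\alpha_z(u)}\le\sum_u\max_z\alpha_z(u),$$

and similarly for $\mathcal V$. It remains to prove that $t(\mathcal U+\mathcal V)\le t(\mathcal U)+t(\mathcal V)$.

Replace $\mathcal V$ by a complement of $\mathcal U\cap\mathcal V$ within $\mathcal V$. This preserves $\mathcal U+\mathcal V$ and does not increase $t(\mathcal V)$. Concatenate orthonormal bases of $\mathcal U$ and $\mathcal V$ as the columns of $\Phi$. Then

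$$\Phi^*\Phi=\begin{pmatrix}I&R\\R^\top&I\end{pmatrix}\succ0,\qquad \Phi^*(I-P)\Phi=\begin{pmatrix}E_1&0\\0&E_2\end{pmatrix}\succeq0 .$$

The off-diagonal blocks of the second matrix vanish because $u$ and $v$ are independent given $z$. Since $\Pi_{\mathcal U+\mathcal V}=\Phi(\Phi^*\Phi)^{-1}\Phi^*$, block inversion gives

$$\operatorname{tr}\big((I-P)\Pi_{\mathcal U+\mathcal V}\big)=\operatorname{tr}\big((I-RR^\top)^{-1}E_1\big)+\operatorname{tr}\big((I-R^\top R)^{-1}E_2\big)\ge\operatorname{tr}E_1+\operatorname{tr}E_2 .$$

The left side equals $\dim\mathcal U+\dim\mathcal V-t(\mathcal U+\mathcal V)$. The right side equals $\dim\mathcal U+\dim\mathcal V-t(\mathcal U)-t(\mathcal V)$. ∎

## B Change of Trajectory Measure for Replay Buffers

*Proof of Lemma 1.* All occupancies are positive, because the policies have full support. Define

$$\Gamma(s,a)=\max_\theta d^\theta(s,a),\quad \Gamma(s)=\sum_a\Gamma(s,a),\quad \nu(a\mid s)=\frac{\Gamma(s,a)}{\Gamma(s)},\quad L_\theta(s)=\frac{\Gamma(s)}{d^\theta(s)} .$$

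Then $\pi_\theta(a\mid s)\le\nu(a\mid s)L_\theta(s)$ and $\mathbb E_\theta L_\theta(s_h)\le C$. Put $\Lambda=(C/\delta)^{m-1}$.

**Step 1: truncation.** Split $\tau$ into a first half $u$, consisting of steps $1,\dots,m$, and a second half $v$, consisting of the remaining steps. Each half has the form $b=(s_i,a_i,\dots,s_j,a_j)$ with $0\le j-i\le m-1$. It satisfies

$$\mathbb P_\theta(b)\le G(b)\prod_{h=i+1}^jL_\theta(s_h),\qquad G(b):=\Gamma(s_i)\prod_{h=i}^j\nu(a_h\mid s_h).$$

The sum of $G$ over all first halves is at most $C$, and so is its sum over all second halves.

Call $b$ *good* for $\theta$ if $\sum_{h=i+1}^jL_\theta(s_h)\le(j-i)C/\delta$. By Markov's inequality, each half is good with $\mathbb P_\theta$-probability at least $1-\delta$. By the AM–GM inequality, a good half satisfies $\mathbb P_\theta(b)\le\Lambda G(b)$.

For $s\in\mathcal S_{m+1}$, consider the event that $s_{m+1}=s$ and both halves are good. Let $w_{\theta,s}\le\Gamma(s)$ be its probability. Let $q_{\theta,s}$ be the restriction of $\mathbb P_\theta$ to this event if $w_{\theta,s}\ge\delta\Gamma(s)/C$, and let it be zero otherwise. The threshold removes total mass at most $\delta$. Thus $q_\theta=\sum_sq_{\theta,s}\le\mathbb P_\theta$ has mass at least $1-3\delta$, and

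$$|\mathbb E_\theta F|\le3\delta+|q_\theta F|\qquad\text{whenever }|F|\le1.\tag{4}$$

By the Markov property, each nonzero $q_{\theta,s}$ is a product measure $w_{\theta,s}\,\alpha_{\theta,s}\otimes\alpha'_{\theta,s}$ on $(u,v)$. Its marginals satisfy

$$w_{\theta,s}\,\alpha_{\theta,s}(u)\le\Lambda G(u),\qquad w_{\theta,s}\,\alpha'_{\theta,s}(v)\le\Lambda G(v).\tag{5}$$

**Step 2: every buffer covers its own components on average.** Fix any buffer $\lambda$ and a middle state $s$. Let $\ell_{\theta,s}$ be the leverage of $\lambda_\theta q_{\theta,s}$ among the nonzero measures of this form. Set $\ell_{\theta,s}=0$ when that measure is zero.

Let $G_s$ be the sum of $G$ over the first halves leading to $s$ and the second halves starting at $s$. Then $\sum_sG_s\le2C$.

For $x>0$, apply Lemma 7 to the subfamily with $w_{\theta,s}>x$. By (5) and the monotonicity of leverage under deletion,

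$$\sum_{\theta:\,w_{\theta,s}>x}\ell_{\theta,s}\le\frac{\Lambda G_s}{\max\{x,\ \delta\Gamma(s)/C\}} .$$

Integrating over $0<x\le\Gamma(s)$ and summing over $s$ gives

$$\sum_{\theta,s}w_{\theta,s}\,\ell_{\theta,s}\le\Lambda\log(eC/\delta)\sum_sG_s\le\kappa .\tag{6}$$

An additive $F$ has the form $f(u)+g(v)$. The definition of leverage therefore gives

$$\lambda_\theta(q_{\theta,s}F)^2\le w_{\theta,s}\,\ell_{\theta,s}\sum_{\theta'}\lambda_{\theta'}q_{\theta',s}F^2.$$

By Cauchy–Schwarz over $s$,

$$\lambda_\theta(q_\theta F)^2\le\Big(\sum_sw_{\theta,s}\,\ell_{\theta,s}\Big)\mathbb E_\lambda F^2 .\tag{7}$$

**Step 3: duality.** For $\eta>0$, define

$$\psi_\theta(\lambda)=\sup_{F\text{ additive}}\frac{(q_\theta F)^2}{\mathbb E_\lambda F^2+\eta\sum_\tau F(\tau)^2}.$$

In coordinates, this equals $y_\theta^\top(\Sigma_\lambda+\eta I)^{-1}y_\theta$, where $\Sigma_\lambda\succeq0$ is linear in $\lambda$. It is therefore continuous and convex in $\lambda$. By (6) and (7), $\sum_\theta\lambda_\theta\psi_\theta(\lambda)\le\kappa$ for every $\lambda$. The minimax theorem yields

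$$\min_\lambda\max_\theta\psi_\theta(\lambda)=\max_{\lambda'}\min_\lambda\sum_\theta\lambda'_\theta\psi_\theta(\lambda)\le\kappa .$$

Take a limit point $\lambda$ of minimizers as $\eta\downarrow0$. It satisfies $(q_\theta F)^2\le\kappa\,\mathbb E_\lambda F^2$ for all $\theta$ and all additive $F$. Together with (4), this proves the lemma. ∎

## C Proofs of Theorem 2 and Proposition 5

*Proof of Theorem 2.* Use the buffer of Lemma 1 with $\delta=\varepsilon/12$. By (3), Lemma 6 and Jensen's inequality, the risk is at most

$$\varepsilon/2+2\sqrt{3\kappa\log|\Theta|/N}.$$

This is at most $\varepsilon$ when $N\ge48\kappa\log|\Theta|/\varepsilon^2$, which is the stated bound. ∎

*Proof of Proposition 5.* Every buffer satisfies $\sum_\theta\lambda_\theta d^\theta(s,a)^2/d^\lambda(s,a)\le\Gamma(s,a)$. The duality argument of Step 3 thus gives a buffer $\lambda$ such that, summing over all layers,

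$$\sum_{s,a}\frac{d^\theta(s,a)^2}{d^\lambda(s,a)}\le HC\qquad\text{for every }\theta.$$

By Cauchy–Schwarz, every function $f$ then satisfies

$$\Big(\mathbb E_\theta\sum_hf(s_h,a_h)\Big)^2\le HC\ \mathbb E_\lambda\sum_hf(s_h,a_h)^2 .\tag{8}$$

(a) Output any $\hat\theta$ that agrees with all the observed rewards. Let $W_\theta=\sum_h(r_\theta-r)^2(s_h,a_h)$, which is at most $2$. A fixed $\theta$ agrees with the data with probability at most $\exp(-N\mathbb E_\lambda W_\theta/2)$. As in Lemma 6, this gives $\mathbb E[\mathbb E_\lambda W_{\hat\theta}]\le2\log|\Theta|/N$. Now apply (3) and (8).

(b) The policy $\mu(a\mid s)=d^\lambda(s,a)/d^\lambda(s)$ has occupancy $d^\lambda$. The factor in (2) is therefore at most $HC$. Apply (3) and Lemma 6.

(c) Switch after step $h$, where $h$ is uniform on $\{0,\dots,H\}$, and let $\mu$ be the resulting trajectory law. Let $f=r_{\hat\theta}-r$, and let $\bar f(s)$ be its expected remaining sum from $s$ under $\pi_{\rm ref}$. If the switch occurs after step $h$, the conditional mean of $\hat F$ given the trajectory so far is

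$$Z_h=\sum_{i\le h}f(s_i,a_i)+\bar f(s_{h+1}).$$

Hence $\sum_{h=0}^H\mathbb E_\lambda Z_h^2\le(H+1)\mathbb E_\mu\hat F^2$.

Each increment $Z_h-Z_{h-1}$ is a function of $(s_h,a_h)$. The increments add up to $\hat F-\bar f(s_1)$, and their mean squares under $\lambda$ add up to at most $4(H+1)\mathbb E_\mu\hat F^2$. The term $\bar f(s_1)$ cancels in (3). Apply (8) to the increments, and then Lemma 6. ∎

## D Hard Instances for On-Policy Learners

### D.1 A Reduction

A *cost system* is a deterministic MDP with $A$ actions and additive costs $c_1,\dots,c_T$. We require $0\le c_t(s_h,a)\le\omega_h$ for constants with $\sum_h\omega_h\le1/2$. Call a trajectory *greedy* if $c_z(\tau)=0$ for some $z$.

The system has parameters $\gamma,\xi\in(0,1]$ if the following conditions hold. The maximum and minimum range over trajectories starting at $s_1$.

1. From every prompt, every $c_t$ has a trajectory of cost zero. Every nonzero value $c_t(\tau)$ is at least $\gamma$.
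2. For some constant $\bar c\in[0,\sum_h\omega_h]$, we have $\mathbb E_{s_1}\max_{\tau\text{ greedy}}\frac1T\#\{t:c_t(\tau)\ne\bar c\}\le\xi$.
3. $\mathbb E_{s_1}\min_\tau\frac1T\sum_tc_t(\tau)\ge3/64$.

Fix

$$0<\beta\le\frac{\gamma}{64\log(A^H/\xi)},\tag{9}$$

and define $\pi_t(\tau)\propto e^{-c_t(\tau)/\beta}$ for each prompt. These policies are Markov, because the costs are additive and the transitions are deterministic. Let $C_0$ be their coverability.

By condition 1, each normalizing constant is at least $1$. So from every prompt,

$$\mathbb P_{\pi_t}\big(c_t(\tau)>0\big)\le A^He^{-\gamma/\beta}\le\xi .\tag{10}$$

An action sequence has entropy at most $H\log A$, so every policy $\pi$ also satisfies

$$\beta\,\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi_t})\ge\mathbb E_\pi c_t-\beta H\log A\ge\mathbb E_\pi c_t-1/64 .\tag{11}$$

**Lemma 8.** *For every $p\in(0,1]$ and integer $D\ge1$, there is an instance with $|\Theta|=T^D$ and $C_{\rm cov}\le1-p+pC_0$ on which every on-policy learner with $N\le D/(64p\xi)$ has risk at least $p/64$. Its outcomes are noiseless, and $\pi_{\rm ref}$ belongs to the class.*

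*Proof.* Take $D$ disjoint copies of the system, each with prompt probability $p/D$. Give the remaining probability to a chain with zero rewards and a uniform reference policy. Let $\Theta=[T]^D$. On copy $i$, set

$$\pi_{\rm ref}=\pi_1,\qquad r_\theta(s_h,a)=\omega_h+c_1(s_h,a)-c_{\theta_i}(s_h,a).$$

These rewards lie in $[0,2\omega_h]$, so they are normalized. By (1), $\pi_\theta=\pi_{\theta_i}$ on copy $i$. This gives the coverability bound and shows that $\pi_{\rm ref}=\pi_{(1,\dots,1)}$.

Draw $\theta^\star$ uniformly. Fix a copy $i$ and write $t=\theta_i^\star$. Consider a modified run in which every outcome on copy $i$ is replaced by $\sum_h\omega_h+c_1(\tau)-\bar c$. The entire modified run is independent of $t$.

Couple the two runs using the same randomness. They coincide unless the modified run contains a trajectory on copy $i$ with $c_t(\tau)\ne\bar c$. By (10), condition 2 and a union bound, this has probability at most

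$$N\cdot\frac pD\cdot2\xi\le\frac1{32}.$$

By independence and condition 3, the output of the modified run has expected cost at least $3/64$ on copy $i$. Costs lie in $[0,1/2]$, so the true output has expected cost at least $2/64$ there. By (11), its expected suboptimality on copy $i$ is at least $1/64$. Summing over the copies with weights $p/D$ completes the proof. ∎

The same proof covers the unregularized problem with greedy policies. There one takes $r_\theta=\omega_h-c_{\theta_i}$ and uses $\sum_h\omega_h-\bar c$ as the replacement outcome.

### D.2 Proof of Theorem 3

**Construction.** Let $A\ge2$, $M=A^m$ and $T=32M^2$. A state consists of a time index and registers $K_1,\dots,K_T\in\mathbb Z_M$. In the prompt, the registers are independent and uniform. Write each register in base $A$, with digit $j$ having weight $A^j$.

The first $2m-1$ steps visit the digit positions

$$m-1,\ \dots,\ 1,\ 0,\ 1,\ \dots,\ m-1.$$

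If $H$ is even, append one step with no charge. The action $a\in\{0,\dots,A-1\}$ acts on every register as follows, where $k$ is that register's current digit at the visited position $j$.

| Step | Charge | Update modulo $M$ |
|---|---|---|
| Descending, $j\ge1$ | $A^j\,((a-k)\bmod A)$ | subtract $A^{j+1}$ if $a<k$ |
| Turning, $j=0$ | $A\cdot\mathbf 1\{a\ne k\}$ | subtract $A$ if $a\ne k$ |
| Ascending, $j\ge1$ | $A^j\,((k-a)\bmod A)$ | subtract $A^{j+1}$ if $a>k$ |

Let $c_t$ be the charge to register $t$ divided by $4M$, and let $\omega_h$ be its maximum at step $h$. Then $\sum_h\omega_h=(2M-A)/(4M)$, which lies in $[1/4,1/2]$.

From each prompt, $c_z$ vanishes exactly when the first $2m-1$ actions spell the digits of $K_z$ downwards and then upwards. So condition 1 holds with $\gamma=1/(4M)$.

**Cancellation.** Suppose the actions spell $B=\sum_jb_jA^j$ in this way. We claim that a register starting at $K$ is charged exactly $M\cdot\mathbf 1\{K\ne B\}$.

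The turning step is equivalent to a descending step at $j=0$ followed by an ascending step at $j=0$ with the same action. Split it in this way, and let $X^\downarrow,X^\uparrow\in\{0,\dots,M-1\}$ be the total descending and ascending charges. Let $K'$ be the register after the descent, and let $K''$ be its final value.

An update at position $j$ leaves digits $0,\dots,j$ unchanged. So the descending step at $j$ reads digit $k_j$ of $K$, and the ascending step at $j$ reads digit $k''_j$ of $K''$.

The descending charge at $j$ is $A^j(b_j-k_j)$ plus the amount subtracted at that step. The ascending charge is $A^j(k_j''-b_j)$ plus the amount subtracted at that step. Summing over $j$ gives, modulo $M$,

$$X^\downarrow\equiv(B-K)+(K-K'),\qquad X^\uparrow\equiv(K''-B)+(K'-K'').$$

Hence $X^\downarrow+X^\uparrow\equiv0\pmod M$. Also, $X^\downarrow=0$ if and only if $B=K$. Since both charges lie in $\{0,\dots,M-1\}$, the claim follows.

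**Conditions 2 and 3.** We use the elementary bound

$$\mathbb E\max_i|Z_i-\mathbb EZ_i|\le\Big(\sum_i\operatorname{Var}Z_i\Big)^{1/2}.$$

Take $\bar c=1/4$. Every greedy trajectory spells some $B$. By the claim, the fraction in condition 2 is the fraction of registers that start at $B$. Its expected maximum over $B$ is at most $1/M+T^{-1/2}\le2/M$. So condition 2 holds with $\xi=2/M$.

For a fixed first action, the first-step costs of the registers are independent and lie in $[0,1/4]$. Their mean is at least $(A-1)/(8A)\ge1/16$. The expected minimum of their average over the $A$ actions is therefore at least

$$\frac1{16}-\sqrt{\frac{A}{64T}}\ge\frac3{64}.$$

This proves condition 3.

**Coverability.** Within a layer, the multiset of charges available to a register does not depend on the state. Hence $\pi_z(a\mid s)\propto e^{-c_z(s,a)/\beta}$, which depends only on the visited digit of register $z$.

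Suppose the current state is uniform. Condition on the action and on the visited digits of all registers. The state is then uniform among the states with those digits, and the update permutes that set. So the next state is uniform too. By induction, every $\pi_z$ has a uniform state distribution in every layer, and $C_0\le A$.

**Parameters.** Apply Lemma 8 with $p=128\varepsilon\le1/2$ and $A=\lfloor(C-1)/p\rfloor$. Then

$$A\ge\max\Big\{2,\frac{C}{512\varepsilon}\Big\},\qquad C_{\rm cov}\le C,\qquad T\le(C/\varepsilon)^{2m}.$$

The risk is at least $2\varepsilon$ whenever $N\le DA^m/(2^{14}\varepsilon)$, which proves the first assertion. For the second, take $A=2$ and $p=D=1$. ∎

### D.3 Proof of Theorem 4

**Construction.** Index the costs by words $t\in\{0,1\}^{n-1}$, so that $T=2^{n-1}$. A state consists of a time index and counters in $\mathbb Z_n$, namely $x_0$ and $x_{i,a}$ for $i\in[n-1]$ and $a\in\{0,1\}$. The counters are independent and uniform in the prompt. Thus $\log|\mathcal S|=O(n\log n)$.

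In each of the first two steps, action $a$ adds $a$ to $x_0$ at no cost. The remaining steps make $n$ passes over the positions $i=1,\dots,n-1$. Playing $a$ at position $i$ adds $1$ to $x_{i,a}$.

Define the phase

$$\phi_t(x)=x_0+\sum_ix_{i,1-t_i}\in\mathbb Z_n .$$

During the passes, the phase stays fixed if $a=t_i$ and increases by $1$ otherwise.

Let $\mathcal G=\{0,2,\dots,n-3\}\subset\mathbb Z_n$. Any three consecutive residues meet $\mathcal G$, and no two consecutive residues both lie in $\mathcal G$. During the passes, a step from $x$ to $x'$ costs

$$c_t=\frac{\mathbf 1\{\phi_t(x)\notin\mathcal G\}+\mathbf 1\{\phi_t(x')\notin\mathcal G\}}{4n(n-1)} .$$

We may take $\sum_h\omega_h=1/2$ and $\gamma=1/(4n(n-1))$.

**The three conditions.** Every step with $a\ne t_i$ costs at least $\gamma$. So $c_z$ vanishes exactly on the trajectories that steer $\phi_z$ into $\mathcal G$ in the first two steps and then repeat the word $z$. Such a trajectory exists from every prompt, which gives condition 1.

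Along such a trajectory, consider any $t\ne z$. Each pass advances $\phi_t$ by the Hamming distance between $t$ and $z$, which is nonzero modulo the prime $n$. At any fixed point within a pass, the phase therefore takes each residue exactly once over the $n$ passes. Since $(n+1)/2$ residues lie outside $\mathcal G$,

$$c_t(\tau)=\frac{n+1}{4n}\qquad\text{for every }t\ne z.$$

So condition 2 holds with $\xi=1/T$.

At each step of the passes, any action disagrees with half of the words $t$. Every trajectory thus has average cost at least $\gamma n(n-1)/2=1/8$, which gives condition 3. Finally, $\beta\le1/(400H^2)$ implies (9).

**Coverability.** For each $z$, the trajectories with $c_z=0$ use at most four action sequences. Each sequence translates the uniform prompt by a fixed vector at every step. These trajectories therefore contribute at most $4/|\mathcal S_h|$ to each $d^z(s,a)$ in layer $h$. By (10), the remaining trajectories have mass at most $\xi$ under each of the $T$ policies. Hence $C_0\le8+T\xi=9$.

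Lemma 8 with $p=D=1$ gives risk at least $1/64$ for $N\le2^{n-7}$. Since $n-1\le\sqrt H\le n$, the theorem follows. ∎
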